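# Lower bounds for FETI–DP contact solvers whose coarse problem does not depend on the contact set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coercive frictionless contact of two square or cubic bodies, modeled by the Laplacian or by linear elasticity, with mortar non-penetration conditions and $N$ subdomains across the nonmortar body. The solvers considered may use any global linear operators that are fixed in advance, including the exact inverse of the dual Hessian, together with local operators that depend on the contact set. For every preconditioner with a bounded number of such local stages, some contact set gives a condition number of at least $cN$ in three dimensions and $cN/\log N$ in two. A bounded condition number requires a contact-dependent correction whose rank is proportional to the number of nonmortar sides. We also prove polynomial lower bounds on the worst-case iteration counts of warm-started proportioning and projection algorithms. For the scalar problem with $H/h$ bounded, the bounds on the condition number, the rank and the number of projections are sharp in $N$, up to the logarithm in two dimensions. In particular, a published uniform condition number bound for FETI–DP with mortar contact conditions is false, and no scaling or fixed coarse space restores it.

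*MSC:* 65N30, 65N55

*Keywords:* Variational inequalities; FETI–DP algorithms; Mortar finite elements; Scalability; Lower bounds

## 1. Introduction

The FETI method [1] and its dual-primal variant FETI–DP [2] solve an elliptic problem by iterating on Lagrange multipliers that join non-overlapping subdomains. For linear problems, a coarse problem that is factorized once makes the convergence independent of the number of subdomains [3]. For contact problems, the non-penetration conditions become bounds on the multipliers. The dual problem can then be solved by the proportioning algorithm MPRGP [4], whose rate of convergence is controlled by the condition number of the dual Hessian $F$.

Dostál, Horák and Stefanica [5] combined these tools with mortar conditions on a non-matching contact interface. Their Theorem 1 asserts that $\kappa(F)\le C(H/h)^2$ when the mortar conditions are normalized, where $H$ and $h$ are the subdomain and mesh sizes. The coarse problem of the linear method would then suffice for contact as well. The assertion is incorrect: we show in Section 4 that $\|F\|\ge c/h$. Growth of this kind was noticed by Lee [6] for a related method. Lee proved an upper bound that is linear in the number of subdomains across a body, and reported numerical evidence that it is attained.

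One may hope to repair the algorithm by a better choice of its fixed components. Candidates include other scalings, Dirichlet preconditioners, additional primal constraints, projector preconditioning [7,8], and preconditioners that are computed once and then restricted to the free variables [9]. We are not aware of an earlier lower bound for contact problems that covers all such choices.

In this paper, we prove that none of them gives a bound that is uniform in the contact set. We allow arbitrary global linear operators, of any size and cost, provided that they do not depend on the contact set. They may alternate with $k$ stages of local operators that do depend on it. Let $N=1/H$, and let $d$ be the space dimension. For the two-body model problem, we obtain the following worst-case lower bounds, up to constants independent of the meshes.

| Quantity | $d=2$ | $d=3$ |
|---|---|---|
| Condition number with $k$ local stages | $N/(k^3\log N)$ | $N/k^{5/2}$ |
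| Rank of a contact-dependent correction giving a bounded condition number ($k$ bounded) | $N$ | $N^2$ |
| Steps of a warm-started projection method with fixed coefficients | $(N/\log N)^{1/2}$ | $N^{1/2}$ |
| Steps of preconditioned conjugate gradients or warm-started MPRGP ($k$ bounded) | $(N/\log N)^{1/6}$ | $N^{1/5}$ |

For the scalar problem with $H/h$ bounded, the first three rows are sharp in $N$, apart from the logarithms. We do not claim that the last row is sharp.

The proofs rest on a screening effect. If randomly placed sides covering a fraction of about $1/N$ of the interface are in contact, smooth displacements behave almost as if the bodies were glued. The solution therefore changes abruptly as the density of contact increases from zero. The averaged output of a solver with few local stages is a polynomial of low degree in that density, and cannot follow the change.

Screening by small sets is classical in homogenization [10]. Averaging followed by Markov's inequality is the polynomial method of Minsky and Papert [11] and Nisan and Szegedy [12]. To handle adaptively computed coefficients we use many independent copies of the construction, as is done for threshold degree in [11,13].

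Our bounds concern the worst load and count sequential steps, not arithmetic operations. The results for the variational inequality use a warm start. They exclude a uniform linear rate valid for all feasible initial vectors, but we do not analyze the particular initial vector zero. They are consistent with the results of [14], which bound the number of steps needed to reach a given relative residual, and with the linear complexity obtained in [15]. Methods that rebuild their coarse operators from the current contact set, such as truncated monotone multigrid [16], lie outside our class. The growth of the number of active set changes [17] is a separate phenomenon, since the contact set in our examples is known from the start.

Sections 2 and 3 describe the model problem and its discretization. Section 4 introduces the dual problem and the class of solvers. We bound condition numbers in Section 5 and iteration counts in Section 6. Section 7 gives the matching upper bounds.

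## 2. Model problem

Let $d\in\{2,3\}$, $\Omega^1=(0,1)^d$ and $\Omega^2=(1,2)\times(0,1)^{d-1}$. The bodies are fixed at $x_1=0$ and $x_1=2$, and may touch along their common side $\Gamma_c$. Displacements are pairs $v=(v^1,v^2)$ of $H^1$ functions that vanish on the fixed sides.

We treat two cases together. In the scalar case, $a(\cdot,\cdot)$ is the sum of the Dirichlet forms of the two bodies, and $[v]=v^1-v^2$ on $\Gamma_c$. In the elastic case, $a(\cdot,\cdot)$ is the form of linear elasticity with a bounded, uniformly positive definite tensor, and $[v]$ is the jump of the first component. In both cases $\|v\|_a=a(v,v)^{1/2}$ is equivalent to the $H^1$ seminorm; for elasticity this is Korn's inequality. Given a load $f\in L^2$, the problem is
$$
\min\ \tfrac12a(v,v)-(f,v)\qquad\text{subject to }[v]\le0\ \text{on }\Gamma_c. \tag{1}
$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and on the bounds for the elasticity tensor. We write
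$$
L_n=1+\ln n\quad(d=2),\qquad L_n=1\quad(d=3).
$$

## 3. A mortar finite element discretization

We divide $\Omega^1$ into $N^d$ congruent squares or cubes of side $H=1/N$, where $N\ge2$. The decomposition of $\Omega^2$ is arbitrary, and the meshes need not match on $\Gamma_c$. Let $V$ be a finite element space of displacements that are continuous in each body.

The sides of the subdomains of $\Omega^1$ that lie on $\Gamma_c$ are the nonmortar sides. They form a set $\mathcal S$ with $N^{d-1}$ elements. On each $\gamma\in\mathcal S$ we impose
$$
\int_\gamma[v]\,\psi\,ds\le0 \tag{2}
$$
for all $\psi$ in a given basis of a test space $\Psi(\gamma)$. Further inequalities, such as those at the end points of $\Gamma_c$ in [5], may be added. We write all the inequalities as $B_Iv\le0$, with arbitrary positive scaling of the rows.

Let $W\supset V$ be the space of subdomain finite element functions that satisfy the chosen primal constraints. The form $a$ is extended to $W$ subdomain by subdomain, and $K$ denotes its matrix. The remaining continuity conditions are $B_Ev=0$, so that $V=\ker B_E$. Let $B$ consist of the rows of $B_I$ and $B_E$. We make three assumptions.

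- **(A1)** $V$ contains the displacements that vanish on $\Omega^2$ and are continuous and piecewise multilinear on the subdomain grid of $\Omega^1$.
- **(A2)** Each $\Psi(\gamma)$ contains the constants.
- **(A3)** $K$ is positive definite and $B$ has full row rank.

These assumptions hold for the discretization in [5], which uses the biorthogonal test functions of [18]. The lower bounds need no assumption on the mesh sizes or their ratios.

## 4. FETI–DP methods with a fixed coarse problem

Eliminating the displacements gives the dual problem
$$
\min_{\lambda_I\ge0}\Theta(\lambda),\qquad \Theta(\lambda)=\tfrac12\lambda^TF\lambda-\lambda^Tb,\qquad F=BK^{-1}B^T. \tag{3}
$$
Here $b=BK^{-1}f_h$, and $f_h$ is the load vector. By (A3), $F$ is positive definite and every vector $b$ comes from some load. We write $\|\lambda\|_F^2=\lambda^TF\lambda$, and $\|\cdot\|$ for the Euclidean norm.

Consider first the setting of [5]: the scalar problem with $d=2$, meshes of size comparable to $h$, and normalized biorthogonal conditions. Let $w=x_1$ on $\Omega^1$ and $w=0$ on $\Omega^2$. Then $\|w\|_a=1$ and $[w]=1$. There are at least $c/h$ mortar rows, and each takes a value of at least $c$ on $w$. Hence
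$$
\|F\|=\max_{v\in W\setminus\{0\}}\frac{\|Bv\|^2}{\|v\|_a^2}\ge\frac ch. \tag{4}
$$
For fixed $H/h$ and small $H$, this contradicts [5, Theorem 1]. The faulty step there is the left inequality of formula (12), which also fails for this $w$.

We now describe the linear problems that arise once the contact set is known. A *contact set* is a subset $A\subset\mathcal S$. Let $J(A)$ consist of the rows of $B_E$ and the rows (2) of the sides in $A$. Let $D(A)$ be the diagonal matrix with entries one on $J(A)$ and zero elsewhere. For a matrix $M$ of the size of $F$, we denote by $M_A$ its principal submatrix on $J(A)$. The *face problem* is to find the vector $\lambda_A$, supported on $J(A)$, such that
$$
D(A)(F\lambda_A-b)=0.
$$

Let $V_A=\ker D(A)B\subset V$, and let $P_A$ be the $a$-orthogonal projection onto $V_A$. If $b=Bw$ with $w\in V$, then $w-K^{-1}B^T\lambda_A$ belongs to $V_A$, and $K^{-1}B^T\lambda_A$ is orthogonal to $V_A$. Therefore
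$$
K^{-1}B^T\lambda_A=w-P_Aw,\qquad
b_{J(A)}^TF_A^{-1}b_{J(A)}=\|\lambda_A\|_F^2=\|w-P_Aw\|_a^2. \tag{5}
$$
By (A2), the jump of every $v\in V_A$ has mean zero on each side in $A$.

**Definition.** Let $\chi_\gamma(A)$ equal one if $\gamma\in A$, and zero otherwise. A scalar, vector or matrix function of $A$ has *degree at most $k$* if its entries are polynomials of total degree at most $k$ in the variables $\chi_\gamma$.

The main example is
$$
M(A)=G_kX_k(A)G_{k-1}\cdots G_1X_1(A)G_0. \tag{6}
$$
The $G_j$ are arbitrary matrices of compatible sizes that do not depend on $A$. Each $X_j(A)$ is block diagonal, and each block depends in an arbitrary way on the contact state of one side. If the blocks depend on up to $s$ sides, the degree is at most $sk$.

The $G_j$ may contain subdomain solves, fixed coarse solves, multigrid cycles, or $F^{-1}$ itself. The $X_j$ may contain $D(A)$, contact-dependent scalings, or local solves with the current contact conditions. Since the sizes are unrestricted, (6) also covers sums of such products and the storage of earlier vectors. What a bounded degree rules out is the inversion of a global matrix assembled from $A$.

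## 5. Bounds on the spectrum of the preconditioned operator

Let $n$ be an even integer with $2\le n\le N/2$, and put $\delta=nH$. We select
$$
m_n=\lfloor N/(2n)\rfloor^{d-1}
$$
non-overlapping intervals or squares of side $2\delta$ on $\Gamma_c$, each a union of nonmortar sides. We call them *cells*. In cell $i$ we fix two non-overlapping intervals or squares $T_i^+$ and $T_i^-$, each made of $n^{d-1}$ sides. Their position is the same in all cells.

Let $\omega_i^1\subset\Omega^1$ and $\omega_i^2\subset\Omega^2$ be the two $d$-dimensional cubes that have cell $i$ as a face. Let $|v|_i$ be the $H^1$ seminorm of $(v^1,v^2)$ on these cubes, multiplied by a fixed constant so that
$$
\sum_i|v|_i^2\le\|v\|_a^2\qquad(v\in V).
$$
Writing $\langle\cdot\rangle_T$ for the mean over $T$, we define
$$
\ell_i(v)=\delta^{(d-2)/2}\left(\langle[v]\rangle_{T_i^+}-\langle[v]\rangle_{T_i^-}\right). \tag{7}
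$$
This functional vanishes when $v^1$ and $v^2$ are constant. The trace and Poincaré inequalities thus give $|\ell_i(v)|\le C|v|_i$.

Let $\varphi_i$ vanish on $\Omega^2$. On $\Omega^1$, let it be the tensor product tent function of $T_i^+$ multiplied by $(1-(1-x_1)/\delta)_+$, and scaled so that $\ell_i(\varphi_i)=1$. In the elastic case this defines the first component, and the others are zero. Since $n$ is even, (A1) gives $\varphi_i\in V$. These functions have non-overlapping supports and bounded energies, and $[\varphi_i]$ vanishes outside $T_i^+$. Hence there is a constant $C_0\ge1$ such that, for all $v\in V$ and real $z_i$,
$$
\ell_i(\varphi_j)=\delta_{ij},\qquad
\sum_i\ell_i(v)^2\le C_0^2\|v\|_a^2,\qquad
\Big\|\sum_iz_i\varphi_i\Big\|_a^2\le C_0^2\sum_iz_i^2. \tag{8}
$$

A *pattern* is a subset of the $2n^{d-1}$ sides in $T_i^+\cup T_i^-$. Patterns in different cells are identified by translation. A pattern is *$\eta$-screening* if
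$$
|\ell_i(v)|\le\eta|v|_i
$$
for every pair of $H^1$ functions whose jump has mean zero on each side of the pattern. This property does not depend on the cell or on the meshes. A *random pattern of density $\theta$* contains each side independently with probability $\theta$.

**Lemma 1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. If*
$$
p=C_\eta L_n/n\le1, \tag{9}
$$
*then a random pattern of density $p$ is $\eta$-screening with probability at least $1-\eta^2$.*

We also need two facts about polynomials.

**Lemma 2.** *Let $k\ge1$.*

*(a) For every $p\in(0,1]$ there is a random pair $(\theta,s)\in[0,1]\times[-1,1]$ such that every real polynomial $\pi$ of degree at most $k$ satisfies*
$$
\pi(p)-\pi(0)=2k^2p\;\mathbb E[s\,\pi(\theta)]. \tag{10}
$$

*(b) For $\beta,\tau\in(0,1)$ there is a constant $C(\beta,\tau)$ with the following property. Let $\xi_1,\dots,\xi_m$ be independent, with $m\ge C(\beta,\tau)k$. For each $i$, take an event of probability $\beta$ determined by $\xi_i$, and let $S$ count the events that occur. Let $Q\ge0$ be a finite sum of bounded functions, each depending on at most $k$ of the $\xi_i$. Then*
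$$
\mathbb E\big[Q\,\mathbf 1_{\{|S-\beta m|>\tau m\}}\big]\le\tau\,\mathbb EQ.
$$

When applying (b), we include an independent uniform variable in each $\xi_i$. An event can then be shrunk or enlarged to have a prescribed probability. Both lemmas are proved at the end of this section.

**Theorem 1.** *Assume (A1)–(A3). Let $M(A)$ have degree at most $k$, where $k\ge1$, and let $M_A$ be its principal submatrix on $J(A)$.*

*(i) If $M_A$ is symmetric positive definite for every $A$, then*
$$
\max_{A\subset\mathcal S}\kappa(M_AF_A)\ge\frac{c\,N}{k^{2+1/(d-1)}L_N}. \tag{11}
$$

*(ii) Let $R_A$ be matrices of rank at most $r$ that depend on $A$ in an arbitrary way. Suppose that, for every $A$, the matrix $M_A+R_A$ is symmetric positive definite and $\kappa((M_A+R_A)F_A)\le\kappa$. Then*
$$
r\ge c(k,\kappa)\,N^{d-1}\qquad\text{for }N\ge N_0(k,\kappa). \tag{12}
$$

Balancing with a coarse space of dimension $r$ changes a preconditioner by a matrix of rank at most $2r$. Part (ii) therefore applies even to coarse spaces that are chosen optimally for each contact set.

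**Proof.** We treat both parts together. In part (i), set $R_A=0$ and let $\kappa$ be the left side of (11). Put
$$
\eta=\frac1{2C_0},\qquad m=\big\lceil C(\tfrac14,\tfrac18)(k+2)\big\rceil.
$$
Suppose that $m_n\ge m$; the value of $n$ is chosen below. Form $m$ disjoint groups of $\lfloor m_n/m\rfloor$ cells. Let $\mathcal A$ be the family of contact sets that repeat one pattern $\alpha_\nu$ in all cells of group $\nu$, for each $\nu$, and contain no other sides. Then $|\mathcal A|=2^{2mn^{d-1}}$.

For each group $\nu$, take a unit vector $(z_i)$ indexed by its cells. Set $w_\nu=\sum_iz_i\varphi_i$ and $b_\nu=Bw_\nu$. Assume for now that
$$
R_A(b_\nu)_{J(A)}=0\qquad\text{for all }A\in\mathcal A\text{ and all }\nu. \tag{13}
$$
We claim that
$$
\kappa\ge\frac{c\,n}{k^2L_n}. \tag{14}
$$
Since $\kappa\ge1$, we may assume that the number $p$ in (9) is at most one.

By (8), $\|w_\nu-P_Aw_\nu\|_a\le C_0$. Suppose that $\alpha_\nu$ is $\eta$-screening. The functional $\sum_iz_i\ell_i$ has norm at most $C_0$ and equals one on $w_\nu$. Its modulus on $P_Aw_\nu$ is at most $\eta\|P_Aw_\nu\|_a\le1/2$. Thus $\|w_\nu-P_Aw_\nu\|_a\ge1/(2C_0)$ for a screening pattern.

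Define
$$
q_\nu(A)=b_\nu^TD(A)M(A)D(A)b_\nu,\qquad Q=\sum_\nu q_\nu.
$$
These functions have degree at most $k+2$. If $\alpha_\nu$ is empty, then $D(A)b_\nu=0$, so $q_\nu=0$. For each $A$ there is a number $\sigma_A>0$ such that
$$
\sigma_AF_A^{-1}\le M_A+R_A\le\kappa\sigma_AF_A^{-1}.
$$
By (5) and (13), all $q_\nu$ are nonnegative on $\mathcal A$, and
$$
q_\nu\ge\frac{\sigma_A}{4C_0^2}\ge\frac{Q}{4C_0^4\kappa m}\qquad\text{if }\alpha_\nu\text{ is }\eta\text{-screening}. \tag{15}
$$

We now choose the patterns of the groups independently. With probability $1/2$, a group is called *sparse* and receives a random pattern of density $p$. Otherwise we draw $(\theta,s)$ from Lemma 2(a) for degree $k+2$, and use a random pattern of density $\theta$.

Fix the patterns of all groups other than $\nu$. The mean of $q_\nu$ at density $\theta$ is then a polynomial in $\theta$ of degree at most $k+2$. It is nonnegative on $[0,1]$ and vanishes at zero. Applying (10) and summing over the groups, we obtain
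$$
\mathbb E\sum_{\nu\text{ sparse}}q_\nu\le2(k+2)^2p\;\mathbb EQ. \tag{16}
$$

By Lemma 1, a group is both sparse and screening with probability at least $3/8$. Apply Lemma 2(b) to subevents of probability $1/4$, with $\tau=1/8$. The event that at least $m/8$ groups are sparse and screening then carries at least $7/8$ of $\mathbb EQ$. On this event, (15) bounds the sum in (16) from below by $Q/(32C_0^4\kappa)$. Hence
$$
\frac78\cdot\frac{\mathbb EQ}{32C_0^4\kappa}\le2(k+2)^2p\;\mathbb EQ.
$$
By (15), $\mathbb EQ>0$, and (14) follows.

In part (i), condition (13) is void. Take the largest admissible $n$ with $m_n\ge m$. Then $n\ge cN/k^{1/(d-1)}$, and (14) gives (11). If there is no such $n$, then $N\le Ck^{1/(d-1)}$ and (11) is trivial.

In part (ii), fix an even $n=n(k,\kappa)$ so large that (14) fails. For each group, (13) consists of at most $r|\mathcal A|$ homogeneous linear equations for $(z_i)$. If $\lfloor m_n/m\rfloor>r|\mathcal A|$, these have a unit solution in every group, which is a contradiction. Therefore
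$$
r\ge2^{-2mn^{d-1}}\lfloor m_n/m\rfloor.
$$
Since $m$ and $n$ do not depend on $N$, this proves (12). $\square$

**Proof of Lemma 1.** Let $T$ be one of $T_i^\pm$, and let $\gamma\subset T$ be a side. Let $\omega$ be one of the cubes $\omega_i^1,\omega_i^2$, and let $\omega_\gamma\subset\omega$ be the cube of side $H$ with face $\gamma$. For a scalar $u\in H^1(\omega)$, the trace and Poincaré inequalities give
$$
|\langle u\rangle_\gamma-\langle u\rangle_{\omega_\gamma}|^2\le CH^{2-d}|u|_{H^1(\omega)}^2.
$$
On the unit cube we have the Sobolev inequality $\|u-\langle u\rangle\|_{L^q}\le C\sqrt q\,|u|_{H^1}$, for all $q\ge2$ if $d=2$ and for $q=6$ if $d=3$. Take $q=2+\ln n$ in the first case. Since $|\omega|/|\omega_\gamma|=(2n)^d$, scaling and Hölder's inequality yield
$$
|\langle u\rangle_{\omega_\gamma}-\langle u\rangle_\omega|^2
\le Cq(2n)^{2d/q}\delta^{2-d}|u|_{H^1(\omega)}^2
\le Cn^{d-2}L_n\delta^{2-d}|u|_{H^1(\omega)}^2.
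$$
The mean over $T$ is the average of the means over its sides. Consequently, the functionals
$$
e_\gamma(v)=\delta^{(d-2)/2}\big(\langle[v]\rangle_\gamma-\langle[v]\rangle_T\big)
$$
satisfy $\sum_{\gamma\subset T}e_\gamma=0$ and $\|e_\gamma\|_*^2\le Cn^{d-2}L_n$. Here $\|\cdot\|_*$ is the Hilbert norm dual to $|\cdot|_i$.

Let $X$ be the number of selected sides in $T$. Its mean is $\mu=pn^{d-1}=C_\eta n^{d-2}L_n$. Put
$$
e=\sum_{\gamma\subset T}\chi_\gamma e_\gamma=\sum_{\gamma\subset T}(\chi_\gamma-p)e_\gamma.
$$
By independence, $\mathbb E\|e\|_*^2\le C\mu^2/C_\eta$ and $\operatorname{Var}X\le\mu$. For $C_\eta$ large enough, Chebyshev's inequality shows that, with probability at least $1-\eta^2/2$,
$$
X\ge\mu/2\qquad\text{and}\qquad\|e\|_*\le\eta\mu/4.
$$
If $[v]$ has mean zero on all selected sides, then $e(v)=-X\delta^{(d-2)/2}\langle[v]\rangle_T$. On the event above, this gives
$$
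\delta^{(d-2)/2}|\langle[v]\rangle_T|\le\tfrac\eta2|v|_i.
$$
Applying this to $T_i^+$ and $T_i^-$ proves the lemma. $\square$

**Proof of Lemma 2.** (a) Markov's inequality states that $\max_{[0,1]}|\pi'|\le2k^2\max_{[0,1]}|\pi|$. The functional $\pi\mapsto\pi(p)-\pi(0)$ therefore has norm at most $2k^2p$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure on $[0,1]$ of total variation at most $2k^2p$. This is equivalent to (10).

(b) Let $\bar Q$ be the conditional expectation of $Q$ given the indicators of the $m$ events. It is a nonnegative polynomial of degree at most $k$ in independent Bernoulli variables of mean $\beta$. By hypercontractivity, any polynomial of that degree in such variables satisfies $\|\bar Q\|_{L^2}\le C(\beta)^k\|\bar Q\|_{L^1}$; see [19, Chapter 10]. The Cauchy–Schwarz and Hoeffding inequalities give
$$
\mathbb E\big[Q\,\mathbf 1_{\{|S-\beta m|>\tau m\}}\big]\le\sqrt2\,C(\beta)^ke^{-\tau^2m}\,\mathbb EQ.
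$$
The factor on the right is at most $\tau$ when $m/k$ is large enough. $\square$

## 6. Solution of the bound constrained problem and lower bounds on the iteration count

A large condition number does not by itself make conjugate gradients slow. We therefore bound iteration counts directly. The key step is that the solution of the face problem cannot be approximated by a rational function of $A$ of low degree.

**Lemma 3.** *There are positive constants $\varepsilon_0,c_1,C_1$ with the following property. For $n$ as in Section 5, define $w\in V$ by $a(w,v)=\sum_i\ell_i(v)$ for all $v\in V$, and let $b=Bw$. Let $Q(A)>0$ have degree at most $k_0$. Let $y(A)$ be a vector function such that $Qy$ has degree at most $k$, where $1\le k_0\le k$. If*
$$
m_n\ge C_1k_0\qquad\text{and}\qquad k^2L_n\le c_1n,
$$
*then $\|y(A)-\lambda_A\|_F>2\varepsilon_0\|w\|_a$ for some $A\subset\mathcal S$.*

We first draw the consequences, and then prove the lemma.

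**Theorem 2.** *Assume (A1)–(A3). Each of the following statements holds for a suitable right-hand side $b$, which depends neither on $A$ nor on the method.*

*(i) If $y(A)$ has degree at most $k$, where $k\ge1$, and $\|y(A)-\lambda_A\|_F\le\varepsilon_0\|\lambda_A\|_F$ for all $A$, then*
$$
k\ge c\,(N/L_N)^{1/2}. \tag{17}
$$

*(ii) Let $y_1(A),\dots,y_r(A)$ be supported on $J(A)$ and have degrees at most $k_1,\dots,k_r$, where each $k_j\ge1$. Suppose that, for every $A$, their span contains a vector $y$ with $\|y-\lambda_A\|_F\le\varepsilon_0\|\lambda_A\|_F$. Then*
$$
k_1+\dots+k_r\ge c\,(N/L_N)^{(d-1)/(2d-1)}. \tag{18}
$$

In (ii), the coefficients of the linear combination may depend on $A$ in any way.

**Proof.** We may assume that $N$ is large. By (5), $\|\lambda_A\|_F\le\|w\|_a$, and $w\ne0$ by (8).

For (i), take the largest admissible $n$ with $m_n\ge C_1$, so that $n\ge cN$. Lemma 3 with $Q=1$ and $k_0=1$ gives $k^2L_n>c_1n$, which implies (17).

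For (ii), let $Y(A)$ be the matrix with columns $y_j(A)$, and put $k=2\sum_jk_j$. For $\zeta>0$, define
$$
Q=\det(Y^TFY+\zeta I),\qquad y^\zeta=Y(Y^TFY+\zeta I)^{-1}Y^Tb.
$$
Then $Q>0$. The $(i,j)$ entry of $Y^TFY+\zeta I$ has degree at most $k_i+k_j$, and its cofactor has degree at most $k-k_i-k_j$. Thus both $Q$ and $Qy^\zeta$ have degree at most $k$.

The support condition gives $Y^Tb=Y^TF\lambda_A$. Hence $y^\zeta$ tends, as $\zeta\to0$, to the $F$-orthogonal projection of $\lambda_A$ onto the span. There are finitely many contact sets, so for one small $\zeta$ we have $\|y^\zeta-\lambda_A\|_F\le2\varepsilon_0\|w\|_a$ for all of them. Lemma 3 with $k_0=k$ gives
$$
k\ge c\min\big\{m_n,\,(n/L_n)^{1/2}\big\}.
$$
Choosing an even $n$ of the order of $(N^{2d-2}L_N)^{1/(2d-1)}$ proves (18). $\square$

**Corollary 1.** *Assume (A1)–(A3). Consider a method that starts from zero and reduces the $F$-norm error of every face problem by the factor $\varepsilon_0$.*

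*(i) If it consists of $t$ conjugate gradient steps with a preconditioner of degree at most $k$, where $k\ge1$, then*
$$
t\ge c\,k^{-1/2}(N/L_N)^{(d-1)/(4d-2)}. \tag{19}
$$

*(ii) Suppose that it computes its result from $b$ by $T$ vector operations, followed by multiplication by $D(A)$. Each operation is an addition, a product with a matrix of degree at most one, or a product with a scalar that depends arbitrarily on $A$ and $b$. Then $T\ge c\ln N-C$. This remains true if arbitrary tests select the sequence of operations from a fixed list of at most $2^T$ sequences.*

**Proof.** In (i), the iterate lies in the span of the vectors $(DMDF)^jDMDb$, $0\le j<t$. Their degrees sum to at most $(k+2)t^2$, so (18) applies.

In (ii), the result of a given sequence is affine in each of its scalars separately. It therefore lies in the span of at most $2^T$ vector functions of degree at most $T+1$, all supported on $J(A)$. Taking all the sequences together, we find that $4^T(T+1)$ is at least the right side of (18). $\square$

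**Proof of Lemma 3.** Write $m=m_n$ and $u_A=P_Aw$. By (8),
$$
\|u_A\|_a\le\|w\|_a\le C_0\sqrt m.
$$
Suppose that the conclusion fails. Let $\Pi$ be the $a$-orthogonal projection of $W$ onto $V$, and set $x(A)=w-\Pi K^{-1}B^Ty(A)$. Then $Qx$ has degree at most $k$, and (5) gives
$$
\|x(A)-u_A\|_a\le\|y(A)-\lambda_A\|_F\le2\varepsilon_0C_0\sqrt m. \tag{20}
$$

Let $\eta>0$ be a small constant with $\eta^2\le1/12$, to be fixed in terms of $C_0$. Let $p$ be given by (9). Choose $c_1$ so that $\rho=2k^2p\le\eta^2$; in particular $p\le1$. Independently for each cell $i$, choose one of three types with probabilities proportional to $1$, $1$ and $\rho$:

1. The pattern is empty, and $s_i=1$.
2. The pattern is random of density $p$, and $s_i=-1$.
3. The pair $(\theta,s_i)$ is drawn from Lemma 2(a), and the pattern is random of density $\theta$.

Let $A$ be the union of the patterns. If the other cells are fixed, the mean of $Q\ell_i(x)$ is a polynomial of degree at most $k$ in the density of cell $i$. By (10), $\mathbb E[s_iQ\ell_i(x)]=0$. Introduce the weighted expectation $\mathbb E_Q[\,\cdot\,]=\mathbb E[Q\,\cdot\,]/\mathbb EQ$ and the random variable
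$$
U=\sum_is_i\ell_i(u_A).
$$
Using (8) and (20), we obtain
$$
\mathbb E_QU=\mathbb E_Q\sum_is_i\ell_i(u_A-x)\le2\varepsilon_0C_0^2m. \tag{21}
$$

We next bound $U$ from below. Let $\mathcal E$ be the set of cells of type 1. Let $\mathcal R$ consist of the cells of type 3 and the cells of type 2 whose pattern is not $\eta$-screening.

The function $\varphi=\sum_{i\in\mathcal E}\varphi_i$ belongs to $V_A$. Thus $a(u_A,\varphi)=a(w,\varphi)=|\mathcal E|$, while $\|\varphi\|_a^2\le C_0^2|\mathcal E|$. It follows that
$$
\sum_i\ell_i(u_A)=\|u_A\|_a^2\ge|\mathcal E|/C_0^2.
$$
We use screening for the cells outside $\mathcal E\cup\mathcal R$, and (8) for the cells in $\mathcal R$. This gives
$$
U\ge\frac{|\mathcal E|}{C_0^2}-2\sum_{i\notin\mathcal E}|\ell_i(u_A)|
\ge\frac{|\mathcal E|}{C_0^2}-2\Big(\eta\sqrt m+C_0\sqrt{|\mathcal R|}\Big)C_0\sqrt m. \tag{22}
$$

A cell belongs to $\mathcal E$ with probability at least $1/3$, and to $\mathcal R$ with probability at most $\eta^2$. Apply Lemma 2(b) twice, with $\beta=1/3$ and $\beta=\eta^2$, and with $\tau=\eta^2$ each time. This is permitted if $C_1$ is large enough. With weighted probability at least $1-2\eta^2$, we then have $|\mathcal E|\ge m/4$ and $|\mathcal R|\le2\eta^2m$. In that case (22) gives
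$$
U\ge\Big(\frac1{4C_0^2}-5C_0^2\eta\Big)m.
$$
In all cases $|U|\le C_0^2m$. For small enough $\eta$, we conclude that $\mathbb E_QU\ge m/(8C_0^2)$. This contradicts (21) if $\varepsilon_0=1/(32C_0^4)$. $\square$

We now return to the bound constrained problem (3). Let $\lambda^0$ be the solution for a right-hand side $b^0$, and let $g^0=F\lambda^0-b^0$. Let $\bar\lambda$ be the solution for a new right-hand side. We call a method *contracting* if, for all such pairs of problems, it starts from $\lambda^0$ and returns a vector $\lambda$ with
$$
\|\lambda-\bar\lambda\|_F\le\varepsilon_0\|\lambda^0-\bar\lambda\|_F.
$$

We consider two kinds of methods. The first is MPRGP [4], which is Algorithm 1 of [5]. We need only one of its properties. While the gradient is nonnegative in all components that are at their bounds, and the conjugate gradient steps are feasible, MPRGP is the conjugate gradient method on the free components.

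The second kind is a *projection method with $k$ steps*. Its $j$th step evaluates
$$
y\longmapsto\operatorname*{arg\,min}_{\lambda_I\ge0}\ (\lambda-y)^TS_j(\lambda-y). \tag{23}
$$
Here $S_j$ is a fixed symmetric positive definite block diagonal matrix, with one block for each nonmortar side and one for all other rows. Each argument $y$, and the final output, is a fixed linear function of $\lambda^0$, $g^0$, the new right-hand side, and the results of the earlier steps.

We require a projection method to be stationary at a solution. That is, if the right-hand side is unchanged, the $j$th argument is $\lambda^0-S_j^{-1}g^0$ and the output is $\lambda^0$. Examples are projected gradients with prescribed steps and momentum, and the alternating direction method of multipliers with exact solves with $F+S_j$.

**Theorem 3.** *Assume (A1)–(A3).*

*(i) If $t$ steps of MPRGP are contracting, then (19) holds with $k=1$, whatever the parameters of the algorithm and the scaling of $B$. If its conjugate gradient steps use a preconditioner of degree at most $k$, where $k\ge1$, then (19) holds with that $k$.*

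*(ii) A contracting projection method has at least $c(N/L_N)^{1/2}$ steps.*

**Proof.** Given $A$, let $\lambda^0$ equal one on $J(A)$ and zero elsewhere. Let $g^0$ equal zero on $J(A)$ and one elsewhere. Then $\lambda^0$ is the strictly complementary solution of (3) for $b^0=F\lambda^0-g^0$. Take $b$ from the relevant part of Theorem 2, and use the new right-hand side $b^0+\epsilon b$. For small $\epsilon>0$, the optimality conditions give
$$
\bar\lambda=\lambda^0+\epsilon\lambda_A.
$$

(i) The conjugate gradient iterates on $J(A)$, started from $\lambda^0$, stay within $F$-distance $\epsilon\|\lambda_A\|_F$ of $\bar\lambda$. For small $\epsilon$ they are positive on $J(A)$, and their gradients are positive outside $J(A)$. Hence they are the MPRGP iterates. After subtracting $\lambda^0$ and dividing by $\epsilon$, they become the iterates for the face problem with right-hand side $b$, started from zero. The proof of Corollary 1(i) now applies.

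(ii) By strict complementarity, the map (23) is affine near $\lambda^0-S_j^{-1}g^0$. Its derivative is block diagonal, and each block depends on at most one variable $\chi_\gamma$. By induction over the steps, the output for small $\epsilon$ is $\lambda^0+\epsilon y(A)$, where $y$ has degree at most $k$. Theorem 2(i) completes the proof. $\square$

In these examples $\Theta(\lambda^0)-\Theta(\bar\lambda)=\frac12\|\lambda^0-\bar\lambda\|_F^2$. Therefore MPRGP admits no estimate
$$
\|\lambda^t-\bar\lambda\|_F^2\le Cq^t\big(\Theta(\lambda^0)-\Theta(\bar\lambda)\big)
$$
that holds for all loads and feasible initial vectors with $C$ and $q<1$ independent of $N$, even when $H/h$ is fixed.

## 7. Sharpness of the bounds

We finally specialize to the scalar discretization of [5] and its tensor product analogue for $d=3$. Each body is divided into at least $2^d$ congruent squares or cubes of size comparable to $H$. Both carry uniform $Q_1$ meshes of size comparable to $h$, and $H/h$ is bounded. In this section the constants may also depend on these ratios. We multiply $a$ by $h^{2-d}$, which does not change any condition number.

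The primal variables are the values at the subdomain vertices shared by at least two subdomains of a body. The rows of $B_E$ are nonredundant differences of nodal values. The mortar rows are biorthogonal and normalized.

Let $B_r$ and $K_{rr}$ be the parts of $B$ and $K$ belonging to the non-primal nodes. Each mortar row is the only row with a nonzero entry at its interior nonmortar node, and that entry is bounded away from zero. The remaining rows split into independent blocks of bounded size, with entries $0,\pm1$. Hence, as in [5, Lemma 1],
$$
c\|\lambda\|\le\|B_r^T\lambda\|\le\|B^T\lambda\|\le C\|\lambda\|. \tag{24}
$$
Block elimination gives the usual representation
$$
F=B_rK_{rr}^{-1}B_r^T+ZK_c^{-1}Z^T, \tag{25}
$$
where $K_c$ is the FETI–DP coarse matrix and $Z$ is sparse. Let $Z_A$ consist of the rows of $Z$ in $J(A)$.

**Theorem 4.** *Under the assumptions of this section, the following statements hold.*

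*(i) $cN\le\kappa(F)\le CN$, and $\kappa(F_A)\le CN$ for every $A$.*

*(ii) There is a contracting projection method with at most $C\sqrt N$ steps.*

*(iii) The preconditioner*
$$
\widehat M_A=I-Z_A\big(K_c+Z_A^TZ_A\big)^{-1}Z_A^T \tag{26}
$$
*satisfies $\kappa(\widehat M_AF_A)\le C$ for every $A$. It differs from the principal submatrix of a fixed matrix by a matrix of rank at most $CN^{d-1}$.*

**Proof.** Each subdomain has a bounded number of nodes. The squared difference of any two of its nodal values is therefore bounded by a constant times its energy. Each subdomain has a primal or fixed vertex, so the spectrum of $K_{rr}$ lies in $[c,C]$. By (24), the same holds for the first term in (25). In particular $F\ge cI$.

Two subdomains that share a node also share a vertex at which every $v\in W$ is continuous. Thus $\|B_Ev\|^2\le C\|v\|_a^2$, which also shows that $\lambda_{\min}(F)\le C$.

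A node on $\Gamma_c$ is joined to the fixed side by a row of at most $CN$ subdomains with common primal vertices. The square of its value is at most $CN$ times the energy of that row. Summing over the rows gives $\|B_Iv\|^2\le CN\|v\|_a^2$, and hence $\|F\|\le CN$. The function used in (4) has energy at most $CN^{d-2}$ in the present scaling, and satisfies $\|Bw\|^2\ge cN^{d-1}$. So $\|F\|\ge cN$. Together with eigenvalue interlacing, this proves (i).

For (ii), use the accelerated projected gradient method with step $1/\|F\|$, which is a projection method in our sense. By [20, Theorem 4.4], its iterates satisfy
$$
\Theta(\lambda^k)-\Theta(\bar\lambda)\le\frac{2\|F\|\,\|\lambda^0-\bar\lambda\|^2}{(k+1)^2}.
$$
The left side is at least $\frac12\|\lambda^k-\bar\lambda\|_F^2$. The right side is at most $CN\|\lambda^0-\bar\lambda\|_F^2/(k+1)^2$. Thus $C\sqrt N$ steps suffice.

For (iii), formula (25) shows that $F_A$ is spectrally equivalent to $I+Z_AK_c^{-1}Z_A^T$, uniformly in $A$. By the Woodbury identity, (26) is the inverse of that matrix. Finally, $Z_A^TZ_A-Z_\emptyset^TZ_\emptyset$ has rank at most the number of mortar rows, which is at most $CN^{d-1}$. The same bound holds for the difference of the corresponding coarse inverses. The required fixed matrix is therefore $I-Z(K_c+Z_\emptyset^TZ_\emptyset)^{-1}Z^T$. $\square$

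Parts (i) and (ii) show that the powers of $N$ in Theorem 1(i) and Theorem 3(ii) are optimal. Part (iii), which concerns the face problems only, shows the same for Theorem 1(ii). For these problems, adding the sparse contact-dependent term $Z_A^TZ_A$ to the coarse matrix gives a bounded condition number, and no correction of rank $o(N^{d-1})$ to a preconditioner of bounded degree can do so.
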